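# Fully Polynomial Nash Propagation for Graphical Games of Unbounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We present CrossProp, a message-passing algorithm for approximate Nash equilibria of two-action graphical games. On any tree with $n$ players and maximum degree $k$, it finds an $\epsilon$-Nash equilibrium with $O(n(k/\epsilon)^4)$ evaluations of expected payoffs. It is a fully polynomial-time approximation scheme, for arbitrary payoffs and arbitrary $k$, on all graphs whose biconnected components have bounded degree and treewidth.

These results strengthen the theory of NashProp (Ortiz and Kearns 2003), whose published analysis carries a factor $(k/\epsilon)^{O(k)}$ even on trees. On arbitrary graphs, we compute nonempty balanced tables in fully polynomial time, and NashProp's own tables in a fixed polynomial of the game size times a function of $\epsilon$. Under the Exponential Time Hypothesis, balanced tables that retain every equilibrium cannot be computed in fully polynomial time.

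## 1 Introduction

A graphical game (Kearns et al. 2001) lists one local payoff matrix for each player. With $n$ players, two actions and maximum degree $k$, it has $N\le n2^{k+1}$ entries. Kearns et al. computed approximate equilibria on trees by passing tables indexed by a grid of mixed strategies. Their method was extended to loopy graphs through junction trees (Vickrey and Koller 2002) and through the NashProp algorithm (Ortiz and Kearns 2003). The main theorem on NashProp says that its tables converge, that every surviving entry has a local witness, and that no equilibrium is lost.

The expensive step in these algorithms is the search for a witness, which tries all combinations of grid values for the neighbors of a player. Thus NashProp needs only polynomially many rounds, but its stated cost per round is not in general polynomial in $N$. With the original grid it is $n(2^k/\epsilon)^{O(k)}$, and with the sparser grid of (Ortiz 2014) it is $n(k/\epsilon)^{O(k)}$. Sampling gives other small grids (Babichenko et al. 2017), but leaves $k$ in the exponent. Handling general degree, even on trees, is posed as an open problem in (Feige et al. 2008).

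Later schemes avoid the difficulty by bounding the degree (Daskalakis and Papadimitriou 2008), or by taking each payoff to be a sum of terms involving few players (Barman et al. 2015; Ortiz and Irfan 2017). The last of these is the closest prior result. It is fully polynomial for tree polymatrix games with a fixed number of actions. However, its exponent grows with the number of players in the largest term, which is $k+1$ for an unrestricted local matrix.

In this work we remove $k$ from the exponent with no assumption on the payoffs. Our main result (Theorem 6) finds an $\epsilon$-Nash equilibrium, without backtracking, in time
$$N\cdot\left(\frac{\log N}{\epsilon}\right)^{O(dt)}.$$
Here $t$ is the treewidth and $d$ is the largest degree *within a biconnected component*. Trees have $d=t=1$, and graphs with edge-disjoint cycles have $d,t\le2$, however large $k$ may be. For bounded $d$ and $t$, the time is nearly linear in $N$ and polynomial in $1/\epsilon$. Some restriction on the loops is to be expected, since the problem is PPAD-hard for degree three and constant $\epsilon$ (Rubinstein 2018).

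CrossProp keeps only a connected part of each table, and so may discard equilibria. We show that this is unavoidable. Under the Exponential Time Hypothesis (ETH), retaining all equilibria takes time $(n/\epsilon)^{\Omega(k)}$, even on trees (Theorem 10). On arbitrary graphs we give two positive results. Nonempty balanced tables can be found in fully polynomial time (Theorem 4). The tables of NashProp itself can be found in time $N^{O(1)}(1/\epsilon)^{O(\min(k,\epsilon^{-3}))}$ (Theorem 8).

Several ingredients have earlier sources. Passing a single connected piece of a table was proposed for exact equilibria by (Littman et al. 2002), in an algorithm that (Elkind et al. 2006) showed to be flawed. The existence of such pieces is a form of the theorem of (Browder 1960), and we derive it from the Hex theorem (Gale 1979). That several pieces can be traversed in step is the mountain climbing theorem (Whittaker 1966; Goodman et al. 1989). Our contribution is to search such a joint traversal in polynomial time, and to build tables from repeated searches.

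## 2 Preliminaries

Let $G$ be a connected graph on $n\ge2$ players with maximum degree $k$. Player $V$ has actions 0 and 1, and a matrix $M_V$ of rational payoffs in $[0,1]$, indexed by the actions of $V$ and its neighbors. The total number of entries is $N$, so $n\le N$ and $k\le\log_2N$. We write $v$ for the probability that $V$ plays 1, and assume $0<\epsilon\le1/2$.

When the neighbors independently play mixed strategies $\vec u$, the *gain* of $V$ is the difference of expected payoffs
$$\Delta_V(\vec u)=M_V(1,\vec u)-M_V(0,\vec u).$$
It is multilinear, with values in $[-1,1]$. An *evaluation* is the computation of one gain at one point. It takes $O(2^{\deg V})$ operations, by averaging out one neighbor at a time.[1]

The strategy $v$ is an *$\epsilon$-best response* to $\vec u$ if no deviation earns more than $\epsilon$ extra. With the convention $\epsilon/0=\infty$, this means
$$-\frac{\epsilon}{v}\le\Delta_V(\vec u)\le\frac{\epsilon}{1-v}.\tag{1}$$
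This interval contains $[-\epsilon,\epsilon]$ and has length at least $4\epsilon$. A profile is an *$\epsilon$-Nash equilibrium* if (1) holds for every player.

Set $\tau=1/\lceil2k/\epsilon\rceil$, $I=\{0,\tau,\ldots,1\}$ and $g=|I|=O(k/\epsilon)$. The partial derivatives of a gain lie in $[-2,2]$, so
$$\|\vec u-\vec u\,'\|_\infty\le\tau\quad\Longrightarrow\quad|\Delta_V(\vec u)-\Delta_V(\vec u\,')|\le\epsilon.\tag{2}$$

We identify the *table* sent from $V$ to a neighbor $W$ with its set of 1 entries, $T_{WV}\subseteq I^2$. A *witness* for $(w,v)$ is a setting $\vec u$ of the other neighbors $U_i$ of $V$ such that

1. $(v,u_i)\in T_{VU_i}$ for every $i$; and
2. $v$ is an $\epsilon$-best response to $(\vec u,w)$.

Tables are *balanced* if every entry has a witness. A grid profile is *consistent* with them if it supplies an entry and a witness for that entry on every ordered edge. NashProp starts with full tables, and in each round replaces every table by the set of pairs having a witness. The theorem of Ortiz and Kearns (their Theorems 2 and 4, discretized as in their Section 4) states that the tables decrease to a balanced limit, and that a grid profile is consistent with this limit exactly when it is an $\epsilon$-Nash equilibrium.

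Call tables *complete* if every exact equilibrium is within $\epsilon$, in each coordinate, of a profile whose edge pairs all lie in the tables. By (1) and (2), rounding an exact equilibrium to the nearest grid point gives an $\epsilon$-Nash equilibrium. Hence the limit tables of NashProp are complete.

A *path* in $I^m$ is a sequence of points in which consecutive points differ by at most $\tau$ in each coordinate. We use the following published result.

**Hex Theorem** (Gale 1979). *If each point of $I^m$ receives a color from $\{1,\ldots,m\}$, then for some $i$ there is a path of color $i$ whose $i$th coordinate starts at 0 and ends at 1.*

## 3 CrossProp: Finding Witnesses

Let $A$ be a nonempty set of neighbors of $V$. A *$V$-crossing on $A$* is a path in $I\times I^A$, without repeated points, whose $V$-coordinate starts at 0 and ends at 1. Repetitions can always be removed from a path by erasing loops.

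Suppose each group of neighbors sends $V$ a crossing. Unless $V$ is content at one of the two ends, its gain changes sign as the crossings are traversed together. They must agree on $v$ throughout, so one may have to retreat while another advances. The number of joint positions can be exponential in the number of groups, but a sign change can still be found quickly.

For $i=1,\ldots,m$, let $h_i:\{0,\ldots,L_i\}\to I$ be a walk with $h_i(0)=0$, $h_i(L_i)=1$, and steps of size at most $\tau$. Let $L=\sum_iL_i$. A *position* is a vector $\vec x$ with $h_1(x_1)=\cdots=h_m(x_m)$. This common value is its *level*.

**Lemma 1** *Suppose the positions are colored with two colors, and $(0,\ldots,0)$ and $(L_1,\ldots,L_m)$ have different colors. With at most $2L$ further color queries and $O(L^2)$ operations, we can find differently colored positions $\vec x,\vec y$ with $|x_i-y_i|\le1$ for all $i$.*

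**Proof:** Call a pair of positions $(\vec x,\vec y)$ a *stage* if, for every $i$, all values of $h_i$ between times $x_i$ and $y_i$ lie in the closed interval between the two levels. Either of $x_i,y_i$ may be the larger. The *length* of the stage is $\sum_i|x_i-y_i|$, and the stage is *elementary* if every summand is at most 1.

We claim that a stage that is not elementary can be divided into a chain of at most three strictly shorter stages. By symmetry, let the levels of $\vec x$ and $\vec y$ be $a\le b$.

*Case 1: $h_i(r)=a$ for some $i$ and some $r$ strictly between $x_i$ and $y_i$.* Let $c$ be the maximum of $h_i$ between $x_i$ and $r$, attained at $z_i$. For $j\ne i$, let $z_j$ be the first time, going from $x_j$ toward $y_j$, at which $h_j=c$. This time exists because $a\le c\le b$ and a walk cannot skip a grid value. Let $\vec x\,'$ be $\vec x$ with $x_i$ replaced by $r$.

Then $(\vec x,\vec z)$ and $(\vec z,\vec x\,')$ are stages between levels $a$ and $c$. In the second, the walks $j\ne i$ retrace their steps. Also $(\vec x\,',\vec y)$ is a stage between levels $a$ and $b$. In each of the three, walk $i$ covers a proper subinterval of its original time interval, and every other walk covers a subinterval of its own. So all three are strictly shorter.

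*Case 2: there are no such $i$ and $r$.* Some walk has an interior time, and its value there exceeds $a$. Thus $b>a$, and $x_i\ne y_i$ for all $i$. Every walk is strictly above $a$ at all times after $x_i$, up to and including $y_i$. Moving each $x_i$ one step toward $y_i$ therefore gives a position $\vec x\,'$ of level $a+\tau$, and both $(\vec x,\vec x\,')$ and $(\vec x\,',\vec y)$ are stages. Their lengths are positive and sum to the original length. This proves the claim.

The two extreme positions form a stage of length $L$. While the current stage is not elementary, divide it, query the one or two new positions, and keep a piece whose ends have different colors. There are at most $L$ divisions, each costing $O(L)$ operations. $\square$

**Lemma 2** *Let the neighbors of $V$ be partitioned into $A_1,\ldots,A_m$, and let $C_i$ be a $V$-crossing on $A_i$. With at most $2\sum_i|C_i|$ evaluations, and polynomially many other operations, we can find $v$ and points $(v,\vec u_i)\in C_i$ such that $v$ is an $\epsilon$-best response to $(\vec u_1,\ldots,\vec u_m)$.*

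**Proof:** Let $h_i$ be the $V$-coordinate along $C_i$. A position specifies strategies for $V$ and all its neighbors. Color it according to whether $\Delta_V>0$.

If $\Delta_V\le0$ at the initial position, then $v=0$ is a best response there. If $\Delta_V>0$ at the final position, then $v=1$ is a best response there. Otherwise Lemma 1 applies. At the two positions it returns, one gain is positive and the other is not. By (2) both lie in $[-\epsilon,\epsilon]$, so either position satisfies (1). The number of evaluations is at most $2+2\sum_i(|C_i|-1)$. $\square$

A player must compose its message before hearing from the recipient. It does so by preparing an answer to every crossing the recipient could send. Call $B\subseteq I\times I^A$ a *$V$-barrier on $A$* if it meets every $V$-crossing on $A$.

**Lemma 3** *Let the neighbors of $V$ be partitioned into sets $A,A_1,\ldots,A_m$ of size at most $d$, where $m\ge0$. Let $C_i$ be a $V$-crossing on $A_i$. We can compute a $V$-barrier $B$ on $A$ and, for each $(v,\vec w)\in B$, points $(v,\vec u_i)\in C_i$ such that $v$ is an $\epsilon$-best response to $(\vec w,\vec u_1,\ldots,\vec u_m)$. This takes at most $2(m+1)g^{2d+2}$ evaluations and $(k/\epsilon)^{O(d)}$ other operations.*

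**Proof:** Start with $B=\emptyset$. Use breadth-first search to look for a $V$-crossing $C$ on $A$ that avoids $B$. If there is none, $B$ is a barrier. Otherwise apply Lemma 2 to $C,C_1,\ldots,C_m$. Add the resulting point of $C$ to $B$, store the other points with it, and repeat.

Each repetition adds a new point, so there are at most $g^{d+1}$ repetitions. Each crossing has at most $g^{d+1}$ points, which gives the stated bounds. $\square$

## 4 CrossProp: Table-Passing Phase

We first pass crossings along individual edges, on the schedule used by NashProp. This solves the balance conditions in fully polynomial time on every graph.

**Theorem 4** *On any graph, we can compute balanced tables in which every $T_{WV}$ contains a $W$-crossing, using a number of evaluations and other operations polynomial in $n$ and $1/\epsilon$.*

**Proof:** Let $C^0_{WV}$ be the diagonal of $I^2$. Given the crossings of round $r$, player $V$ applies Lemma 3 with $A=\{W\}$ and the crossings $C^r_{VU_i}$ from its other neighbors. Give the points of the resulting barrier color $W$, and the remaining points color $V$. No $V$-crossing has color $V$, so by the Hex Theorem the barrier contains a $W$-crossing. Find one by breadth-first search and call it $C^{r+1}_{WV}$.

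Continue for $\rho=nkg^2$ rounds, recording all the neighborhood settings stored by Lemma 3. This uses at most $2n^2k^3g^6$ evaluations.

For a family of tables $T$, let $\Phi(T)$ consist of the pairs that have a *recorded* setting as a witness with respect to $T$. Let $T^0$ be the full tables, and $T^{r+1}=\Phi(T^r)$. Since $\Phi$ is monotone, this sequence decreases. There are at most $\rho$ entries in all, so $T^\rho=\Phi(T^\rho)$, and $T^\rho$ is balanced. Finally, $C^{r+1}\subseteq\Phi(C^r)$ by construction, so induction gives $C^\rho\subseteq T^\rho$. $\square$

On a loopy graph, Theorem 4 does not promise that an equilibrium survives. To ensure that one does, CrossProp handles together the players that share cycles.

A *block* of $G$ is a maximal biconnected subgraph or a bridge. Write $N_H(V)$ for the neighbors of $V$ in a block $H$. As $H$ ranges over the blocks containing $V$, these sets partition the neighbors of $V$. Let $d=\max_{H,V\in H}|N_H(V)|$, and let $t$ be the treewidth of $G$.

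Fix a root player $R$. The *head* of a block is its vertex nearest to $R$. Every $V\ne R$ belongs to exactly one block of which it is not the head. The blocks headed by $V$ are its *child blocks*.

CrossProp processes the blocks from the leaves toward the root. For a block $H$ with head $W$, it does the following:

1. Each $V\ne W$ in $H$ applies Lemma 3 to the crossings received from its child blocks, obtaining a $V$-barrier $B_V$ on $N_H(V)$.
2. Call $\vec p\in I^H$ *admissible* if its restriction to $V$ and $N_H(V)$ lies in $B_V$ for every $V\ne W$ in $H$. Compute the set $P_H$ of restrictions of admissible assignments to $W$ and $N_H(W)$. Send $W$ a $W$-crossing $C_H\subseteq P_H$, and store an admissible extension of each of its points.

**Lemma 5** *The set $P_H$ contains a $W$-crossing. Step 2 takes $|H|(k/\epsilon)^{O(dt)}$ operations and no evaluations.*

**Proof:** Color each admissible point of $I^H$ by $W$. Color each other point by a player $V\ne W$ whose barrier condition it violates. The Hex Theorem gives a player $V$ and a path of color $V$ along which $p_V$ goes from 0 to 1. Restrict this path to $V$ and $N_H(V)$, and erase loops. If $V\ne W$, the result is a $V$-crossing that avoids $B_V$, which is impossible. So $V=W$, and the result is a $W$-crossing in $P_H$.

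A tree decomposition of $H$ of width at most $2t+1$ can be found in time $2^{O(t)}|H|$ (Korhonen 2021). Add to each bag the neighbors in $H$ of its members. The bags containing a given player remain connected, because the original subtrees of adjacent players intersect. The new bags have at most $(2t+2)(d+1)$ players, and the players of each barrier condition lie together in some bag.

Standard dynamic programming over the bags (Dechter and Pearl 1989) now finds an admissible extension of a given point, or reports that there is none, in $|H|g^{O(dt)}$ operations. We run it for each of the at most $g^{d+1}$ candidate points of $P_H$, and find $C_H$ by breadth-first search. $\square$

## 5 CrossProp: Assignment-Passing Phase

The second phase makes one search at the root and then follows the stored choices:

1. The root applies Lemma 2 to the crossings from its child blocks. This fixes its strategy and selects a point on each of those crossings.
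2. When a point of $C_H$ is selected, the players of $H$ other than its head take their values from the stored admissible extension. For each such player $V$, these values give a point of $B_V$. The points stored with it by Lemma 3 are then selected on the crossings of the child blocks of $V$.

We can now prove the main result.

**Theorem 6** *For every two-action graphical game, CrossProp deterministically computes an $\epsilon$-Nash equilibrium without backtracking. It uses at most $4ng^{2d+2}$ evaluations and $n(k/\epsilon)^{O(dt)}$ other operations. When the payoffs are given as local matrices, its total cost is*
$$N\cdot(\log N/\epsilon)^{O(dt)}.$$
*In particular, it is a fully polynomial-time approximation scheme whenever $d$ and $t$ are bounded. On trees it uses $O(n(k/\epsilon)^4)$ evaluations.*

**Proof:** By Lemmas 3 and 5, applied inductively from the leaves, every block sends a crossing to its head. Thus the search at the root succeeds, and every later step reads a stored object.

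Each $V\ne R$ is assigned a value exactly once, in the block of which it is not the head. Every point selected on a crossing $C_H$ agrees with the value already assigned to the head of $H$, and the values then assigned in $H$ extend that point. The final strategies of a player and its neighbors are therefore exactly those of the setting chosen for that player in Lemma 2 or Lemma 3. Hence every player makes an $\epsilon$-best response.

A player lying in $m$ blocks uses at most $2mg^{2d+2}$ evaluations. Every block has a member other than its head, so there are at most $n-1$ blocks, and $\sum_H|H|\le2(n-1)$. This gives the bound on evaluations, and Lemmas 3 and 5 give the bound on other operations. With local matrices, the evaluations cost $O(\sum_Vkg^{2d+2}2^{\deg V})=O(Nkg^{2d+2})$ in all. The total bound follows from $n\le N$ and $k\le\log_2N$. $\square$

CrossProp sees the payoffs only through evaluations. For bounded $d$ and $t$, it is therefore fully polynomial for any succinct representation in which expected payoffs can be computed in polynomial time, even when $k$ is close to $n$.[2]

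## 6 Complete Tables

We now return to tables that keep every equilibrium. First we speed up NashProp on arbitrary graphs without changing its output. The method is to move the coordinates of a witness, one at a time, into a small set.

**Lemma 7** *Given finite nonempty sets $S_1,\ldots,S_m\subseteq[0,1]$, we can list at most $8^m(2+1/\epsilon)^{\min(m,\epsilon^{-3})}$ points of $\prod_iS_i$ with the following property. Let $f:[0,1]^m\to[-1,1]$ be multilinear, and let $J$ be a closed interval of length at least $4\epsilon$. If $f$ takes a value in $J$ on $\prod_iS_i$, then it does so on the list.*

**Proof:** Suppose $f(\vec u)\in J$, $a\le u_i\le b$, and $|\partial_if(\vec u)|(b-a)\le4\epsilon$. Then $u_i$ can be replaced by one of $a,b$ while keeping $f$ in $J$. Otherwise the two resulting values would lie on opposite sides of $J$, and would differ by more than $4\epsilon$. Since $|\partial_if|\le2$, such a replacement is always possible when $b-a\le2\epsilon$.

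Cover $[0,1]$ by $\lceil1/(2\epsilon)\rceil$ intervals of length at most $2\epsilon$. By replacement, we need only keep the least and greatest element of $S_i$ in each interval. So assume $|S_i|\le2+1/\epsilon$.

The *anchors* of $S_i$ are its minimum, its maximum, and, when they exist, its greatest element in $[0,2\epsilon]$ and its least element in $[1-2\epsilon,1]$. Choose $\vec u\in\prod_iS_i$ with $f(\vec u)\in J$ and with as many anchor coordinates as possible. If $u_i$ is not an anchor, then $2\epsilon<u_i<1-2\epsilon$ and $|\partial_if(\vec u)|>4\epsilon$, since otherwise it could be replaced by an anchor. Thus $u_i(1-u_i)(\partial_if(\vec u))^2>16\epsilon^3$.

We now use a standard bound on first-order Fourier coefficients (O'Donnell 2014). Let $X_i$ be independent bits with means $u_i$. The variables $X_i-u_i$ are orthogonal, and $\mathbf E[f(\vec X)(X_i-u_i)]=u_i(1-u_i)\partial_if(\vec u)$. Bessel's inequality gives
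$$\sum_iu_i(1-u_i)(\partial_if(\vec u))^2\le\mathbf E[f(\vec X)^2]\le1.$$
So at most $\epsilon^{-3}$ coordinates are not anchors. List all points with this property. There are at most $2^m$ choices of the exceptional coordinates, $4^m$ choices of anchors, and $(2+1/\epsilon)^{\min(m,\epsilon^{-3})}$ choices of the remaining values. $\square$

**Theorem 8** *On any graph, the limit tables of NashProp can be computed in $N^{O(1)}(1/\epsilon)^{O(\min(k,\epsilon^{-3}))}$ operations, where the implied constants are absolute.*

**Proof:** To test $(w,v)$ for a witness, let $S_i=\{u:(v,u)\in T_{VU_i}\}$. If some $S_i$ is empty, there is no witness. Otherwise apply Lemma 7, with $f=\Delta_V(\cdot,w)$ and $J$ the interval in (1), and evaluate $f$ on the list. There are at most $nkg^2$ entries and $nkg^2+1$ rounds. Each evaluation costs $O(N)$, and $8^k\le N^3$. $\square$

Finally, we show that an exponent linear in $k$ is necessary for small $\epsilon$. ETH implies that, for some $\sigma>0$, satisfiability of 3-CNF formulas with $\ell$ clauses cannot be decided in time $O(2^{\sigma\ell})$ (Impagliazzo et al. 2001). We first encode a formula as a single search for a witness.

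**Lemma 9** *Fix $r\ge3$. From a 3-CNF formula with $\ell$ clauses we can construct integers $\beta$ and $\Lambda=\beta^4\le2^{96\ell/r+O_r(1)}$, sets $S_1,\ldots,S_{2r+1}\subseteq\{0,\ldots,\Lambda-1\}$, and a multilinear integer polynomial $F$ of degree two, such that:*

1. *if the formula is satisfiable, then $|F|\le\beta^2/4$ somewhere on $\prod_iS_i$;*
2. *otherwise, $|F|\ge3\beta^2/4$ everywhere on $\prod_iS_i$.*

*The absolute values of the coefficients of $F$ sum to at most $\Lambda$. The construction takes time $O_r((\ell\Lambda)^{O(1)})$, with an absolute exponent.*

**Proof:** Split the clauses into $r$ groups of size at most $\lceil\ell/r\rceil$. Classify the variables by the set of clause groups in which they occur. Deal each of the at most $2^r$ classes as evenly as possible into $r$ variable groups. Let $E_{ij}$ be the set of variables of variable group $j$ that occur in clause group $i$. The variables of a clause group form a union of classes, so
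$$|E_{ij}|\le s:=\big\lceil3\lceil\ell/r\rceil/r\big\rceil+2^r.$$
Identify assignments to $E_{ij}$ with integers in $[0,2^s)$.

Following Gödel's coding of sequences, take the moduli $m_q=1+q\cdot r!\,r^24^s$ for $q=1,\ldots,r$. They are pairwise coprime, since a prime dividing two of them would divide $r!\,r^24^s$. Their product $D$ satisfies $\log_2D=6\ell/r+O_r(1)$. Let $m_{ij}$ be the modulus with index $q\equiv i+j\pmod r$, and put $a_{ij}=D/m_{ij}$. Then $\sum_{i,j}a_{ij}<D/4^s$.

Each row and each column of $(m_{ij})$ contains every modulus once. By the Chinese Remainder Theorem, we may encode an assignment satisfying clause group $i$ as the number $x_i\in[0,D)$ whose residue modulo $m_{ij}$ is its restriction $\alpha_{ij}$ to $E_{ij}$, for every $j$. Likewise, encode any assignment to variable group $j$ as $y_j\in[0,D)$, with residues $\alpha'_{ij}$. The formula is satisfiable exactly when some choice of codes has $\alpha_{ij}=\alpha'_{ij}$ for all $i,j$. Now
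$$Q:=\sum_{i,j}a_{ij}(x_i-y_j)^2\equiv\sum_{i,j}a_{ij}(\alpha_{ij}-\alpha'_{ij})^2\pmod D,$$
and the right side lies in $[0,D)$. So the formula is satisfiable exactly when $D$ divides $Q$ for some choice of codes.

It remains to remove the squares. Put $\beta=24D^4$. The first $2r$ sets consist of the possible values of $X_i=\beta x_i+x_i^2$ and of $Y_j=\beta y_j+y_j^2$. The last consists of the values $Z=\beta^3\lambda'+\beta^2D\mu$ for integers $0\le\lambda',\mu<D^2$. Define
$$F=\sum_{i,j}a_{ij}\left(\beta^2X_i+\beta^2Y_j-2X_iY_j\right)-Z.$$
The size bounds follow directly. Writing $\lambda=\sum_{i,j}a_{ij}(x_i+y_j)$ and expanding, we obtain
$$F=\beta^2\big[\beta(\lambda-\lambda')+Q-D\mu\big]-\sum_{i,j}a_{ij}\big(2\beta x_iy_j(x_i+y_j)+2x_i^2y_j^2\big).$$
The last sum lies between 0 and $6\beta D^4=\beta^2/4$. We have $0\le\lambda<D^2$ and $0\le Q<D^3$, so $|Q-D\mu|<\beta$. The integer in square brackets therefore vanishes exactly when $\lambda'=\lambda$ and $Q=D\mu$. Such $\lambda',\mu$ are available exactly when $D$ divides $Q$, which proves both claims. $\square$

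**Theorem 10** *Assume ETH. There is a constant $\gamma>0$ such that, for every sufficiently large fixed $k$, no algorithm computes balanced and complete tables for all tree games of maximum degree at most $k$ in time $O((n/\epsilon)^{\gamma k})$. This holds whatever grid the algorithm uses. In particular, such tables cannot be computed in time polynomial in the size of the game and $1/\epsilon$.*

**Proof:** Apply Lemma 9 with $r=\lfloor(k-2)/2\rfloor$. We may assume that every $S_i$ is nonempty, since otherwise the formula is unsatisfiable. Put
$$h=2r+1,\qquad\eta=\frac{\beta^2}{8\Lambda^3},\qquad\delta=\frac{\eta}{4h\Lambda},\qquad\epsilon=\delta^2.$$
By (1), in an $\epsilon$-Nash equilibrium a gain of at least $\delta$ forces $v\ge1-\delta$, and a gain of at most $-\delta$ forces $v\le\delta$. Any multilinear gain $\Delta$ with values in $[-1,1]$ is realized by the payoffs $(1\pm\Delta)/2$. We use three gadgets, the first of which is standard (Daskalakis et al. 2009).

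*Gates.* Let $\phi$ be a multilinear function of some input players, with values in $[0,1]$. Add a helper $Y$ adjacent to the inputs, with gain $\phi-z$, and an output $Z$ adjacent to $Y$, with gain $2y-1$. If $z<\phi-\delta$, then $y\ge1-\delta$, hence $z\ge1-\delta$ and $\phi>1$, a contradiction. By symmetry, $|z-\phi|\le\delta$ in every $\epsilon$-Nash equilibrium. Conversely, $y=1/2$ and $z=\phi$ make both players indifferent.

*Switches.* Take a path $A',A,C$ with respective gains $2a-1$, $2a'-1$ and $a-3/4$. If $a\ge5/8$, then $a'\ge1-\delta$, and so $a\ge1-\delta\ge7/8$. Thus $|a-3/4|\ge1/8$ in every $\epsilon$-Nash equilibrium, and $c$ is within $\delta$ of 0 or 1. Conversely, all three players make exact best responses when all play 0 or all play 1.

*Selectors.* For a set $S=\{s_1,s_2,\ldots\}$, chain gates with $\phi_1=s_1/\Lambda$ and $\phi_j=(1-c_j)z_{j-1}+c_js_j/\Lambda$, using a new switch for each $c_j$. Each gate adds at most $2\delta$ of error, so the last output is within $2\Lambda\delta$ of $S/\Lambda$. Conversely, each element of $S/\Lambda$ is the output of some setting in which every player of the selector makes an exact best response.

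Feed selectors for $S_1,\ldots,S_h$ into a final gate with output $Z$ and
$$\phi(\vec u)=\frac12+\frac{F(\Lambda\vec u)}{2\Lambda^3}.$$
Attach a leaf $R$ with gain 0 to $Z$. The graph is a tree of maximum degree $h+1\le k$. The function $\phi$ is multilinear with values in $[0,1]$, so its partial derivatives lie in $[-1,1]$. In every $\epsilon$-Nash equilibrium, $z$ is therefore within $\delta+2h\Lambda\delta<\eta$ of a value of $\phi$ on $\prod_i(S_i/\Lambda)$.

If the formula is satisfiable, some exact equilibrium has $|z-1/2|\le\eta$. By completeness, $T_{RZ}$ then has an entry with $|z-1/2|\le2\eta$. If the formula is unsatisfiable, every $\epsilon$-Nash equilibrium has $|z-1/2|>2\eta$. In balanced tables on this tree, each entry of $T_{RZ}$ extends to an $\epsilon$-Nash equilibrium by following witnesses away from $R$, so there is no such entry. Thus the tables decide satisfiability.

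The payoffs have $O(\log\Lambda)$ bits. Both $n/\epsilon$ and the construction time are $O_r(2^{\kappa\ell/r})$ for an absolute constant $\kappa$. Since $k\le3r$, the supposed algorithm would decide satisfiability in time $O_r(2^{\kappa\ell/r}+2^{3\gamma\kappa\ell})$. Taking $\gamma=\sigma/(3\kappa)$ and $r\ge\kappa/\sigma$ contradicts ETH. The final claim follows from $N\le n2^{k+1}$, by choosing $k$ large relative to the degree of the supposed polynomial. $\square$

On trees, then, a single equilibrium can be found in fully polynomial time, while under ETH balanced tables retaining all of them cannot. We leave open whether a fully polynomial scheme exists when only the treewidth is bounded.

## Footnotes

[1] Our upper bounds count arithmetic operations, on numbers whose bit length is polynomial in the input length. The lower bound concerns ordinary running time.

[2] Lemma 1 relies on a mixed strategy being a single number. We make no claim for players with three or more actions.
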